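\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\qed\par\medskip}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Continuous and Consistent Extensions of the Uniform Rule\\ to Bipartite Flow Problems Are Group Strategyproof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chandramouli and Sethuraman~\cite{cs13} study the transfer of a commodity, without money, between suppliers and demanders with single-peaked preferences in a bipartite network. Rules use only the reported peaks and give no agent more than her peak. They prove that a Pareto optimal rule is group strategyproof if and only if it is \emph{strongly invariant}, and they verify this condition for one consistent extension of the uniform rule, the edge-fair rule. We prove that, with an unlimited population of potential agents, \emph{every} continuous and consistent extension of the uniform rule is group strategyproof. More generally, a continuous and consistent rule that treats identical agents equally in three-node networks is group strategyproof on all networks as soon as it is strategyproof on three-node networks. Pareto optimality is needed neither for this result nor for the equivalence with strong invariance. Under the same rules, no coalition can make all of its members strictly better off even if it may also hide links. Finally, we determine which of these rules remain group strategyproof when the edges are agents too and may collude with the nodes.
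\end{abstract}

\newpage

\section{Introduction}
\label{s:intro}

A divisible commodity has to be moved from suppliers to demanders along the edges of a capacitated bipartite network, and no payments are allowed. Each agent has single-peaked preferences over the total amount that she sends or receives. A rule collects the peaks and chooses a flow that gives nobody more than her peak. Two requirements on such a rule have received much attention. \emph{Group strategyproofness} asks that no coalition can misreport so as to help one of its members without hurting another. \emph{Consistency} asks that, if part of the network leaves with its share of the flow, the rule does not revise the flow on the rest. This paper shows that, for continuous rules that treat identical agents equally, consistency reduces group strategyproofness to a test on networks with three nodes.

When one side of the market has a single agent, we are essentially in the division problem of Sprumont~\cite{spr}. The \emph{uniform rule}, which caps all agents on the long side at a common level, meets both requirements there. It is the only efficient and strategyproof rule that treats equals equally~\cite{spr,ching}.

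On a network the uniform rule has many extensions. Bochet et al.~\cite{bims} introduce the egalitarian rule and show that no agent gains by misreporting her peak or by hiding a link. Chandramouli and Sethuraman~\cite{cs11} extend this to arbitrary coalitions in the case of peaks, and to coalitions on one side of the market in the case of links. The egalitarian rule is not consistent, however. Moulin and Sethuraman~\cite{ms} show that the uniform rule has infinitely many consistent extensions.

The work closest to ours is a second paper of Chandramouli and Sethuraman~\cite{cs13}. Its main theorem says that a Pareto optimal rule is group strategyproof if and only if it is \emph{strongly invariant}: a rationed agent who moves her peak, keeping it at or above her allocation, changes nobody's allocation. The authors check this for their edge-fair rule, which is consistent, and they leave open whether the extensions of Moulin and Sethuraman are strategyproof. Other work establishes group strategyproofness for rules defined by an optimization problem. Flores-Szwagrzak~\cite{fs} does so for separably convex rules on networks, and Moulin~\cite{m17} for a leximin rule on any closed convex set of allocations. Chen~\cite{chen} derives the latter rule, and hence group strategyproofness, from efficiency, symmetry and individual strategyproofness. That result concerns compact convex sets of allocations that have a fixed total and are invariant under all permutations of the agents, whereas network constraints are rarely invariant. Barber\`a et al.~\cite{bbm} give general conditions under which individual and group incentives coincide, and one of their hypotheses is a form of non-bossiness.

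Our main result, Theorem~\ref{t:main}, assumes no objective function, no non-bossiness and no efficiency. It concerns continuous and consistent rules that treat two identical agents equally when they share a single partner. For such a rule, strategyproofness on three-node networks, strategyproofness, strong invariance and group strategyproofness are all equivalent. In particular, every continuous and consistent extension of the uniform rule is group strategyproof, which answers the question left open in~\cite{cs13}. Here ``extension'' means only that the uniform rule is used when two suppliers share one demander, or two demanders share one supplier, over edges of equal capacity; the peaks are truncated at that capacity. As is usual in the study of consistency, we assume an unlimited population of potential agents. Along the way we remove Pareto optimality from the main theorem of~\cite{cs13} (Theorem~\ref{t:si}).

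The rules that pass the three-node test resist more than false peaks. Suppose that a coalition, possibly containing both suppliers and demanders, misreports its peaks and that its rationed members also hide links. If no member is hurt, then nobody's allocation changes (Theorem~\ref{t:links}). We also let the capacities be the peaks of agents located on the edges. A slightly stronger three-node test is then necessary and sufficient for immunity to all coalitions of nodes and edges (Theorem~\ref{t:edges}).

Our proofs add copies of agents to the network. This device comes from Young's analysis of single-resource rationing~\cite{young}, where it is combined with the intermediate value theorem; on a network we use Brouwer's theorem. The general question of which properties consistency lifts from small problems to large ones is studied, for a single resource, by Hokari and Thomson~\cite{ht}. Moulin~\cite{mcba} relates consistency to separable convex costs in problems where all supplies and demands are met exactly. We use no such representation.

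Section~\ref{s:flows} describes the model and the axioms, and shows how to add a node to a network without disturbing its flow. Section~\ref{s:nodes} treats agents on the nodes and contains the main theorem and the result on hidden links. Section~\ref{s:edges} adds agents on the edges.

\section{Flows and Consistent Rules}
\label{s:flows}

\subsection{Model}

The potential agents are partitioned into publicly known \emph{types}. Each type is an infinite set that consists only of suppliers or only of demanders. The reader may think of a single type on each side; further types allow a rule to use weights or priorities. We also fix a nonempty set $U\subseteq[0,\infty]$ of admissible capacities. The model of~\cite{cs13} has $U=[0,\infty]$, and the uncapacitated model has $U=\{\infty\}$.

A \emph{problem} $(G,p,u)$ consists of a finite bipartite graph $G=(V,E)$ whose edges join suppliers to demanders, peaks $p\in\R_+^V$, and capacities $u\in U^E$. The two sides play the same role in most of our arguments, so we write $va$ for the edge between $v$ and $a$ whichever of them is the supplier. A flow $z\in\R_+^E$ gives node $v$ the \emph{allocation}
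\[
x_v(z)=\sum_{a:\,va\in E}z_{va}.
\]
The flow is \emph{feasible} if $z\le u$ and $x(z)\le p$. A \emph{max-flow} is a feasible flow with the largest total. Node $v$ is \emph{rationed} if $x_v(z)<p_v$, and \emph{satiated} if $x_v(z)=p_v$.

A \emph{rule} $\varphi$ assigns a feasible flow to every problem. Thus, as in~\cite{cs13}, rules are peak-only and never exceed a peak. Unlike~\cite{cs13}, we do not require a max-flow.

A \emph{three-node problem} is one whose graph has three nodes $v,v',a$ and the two edges $va$ and $v'a$. Its leaves $v$ and $v'$ are \emph{twins} if they have the same type and $u_{va}=u_{v'a}$. Twins may have different peaks.

\subsection{Axioms}

\paragraph{Consistency.}
Let $z=\varphi(G,p,u)$. Delete a node $v$ and lower the peak of each neighbor $a$ of $v$ by $z_{va}$. The rule is \emph{consistent} if in this reduced problem it always picks the restriction of $z$. It is \emph{edge consistent} if the same holds when a single edge $e$ is deleted and the peaks of its two ends are lowered by $z_e$, and if deleting isolated nodes never affects the flow. Both notions come from~\cite{ms}. Edge consistency, the notion used in~\cite{cs13}, implies consistency, and we assume only the latter.

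\paragraph{Continuity.}
For fixed $G$ and $u$, the flow $\varphi(G,p,u)$ is continuous in $p$.

\paragraph{Equal treatment of twins.}
In every three-node problem, twins with equal peaks receive equal amounts. This is implied by \emph{symmetry}, which asks that the rule commute with all type-preserving renamings of the nodes.

\paragraph{Local uniformity.}
In every three-node problem with twin leaves, a rationed leaf receives at least as much as the other leaf. This implies equal treatment of twins: if the peaks are equal, a leaf that receives less than the other is rationed.

\medskip

A rule \emph{extends the uniform rule} if, in every three-node problem with twin leaves and common capacity $c$, it picks the max-flow of the form
\[
z_{va}=\min\{p_v,c,\lambda\},\qquad z_{v'a}=\min\{p_{v'},c,\lambda\}.
\]
Such a rule is locally uniform, since a rationed leaf receives $\min\{c,\lambda\}$.

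\paragraph{Examples.}
The \emph{edge-fair rule} picks the max-flow whose edge flows, sorted in increasing order, are lexicographically largest. It is continuous and edge consistent~\cite[Theorem 1]{cs13}.

A \emph{convex-cost rule} picks the max-flow that minimizes $\sum_e W_e(z_e)$, where $W_e$ is continuous, strictly convex, and depends only on the types of the ends of $e$. Rules of this kind go back to~\cite{ms}. They are edge consistent, because a better flow in a reduced problem could be combined with the deleted flow. They are also continuous. Indeed, the set of optimal solutions of a feasible and bounded linear program varies continuously with the right-hand side, by Hoffman's bound~\cite{hoffman}, so Berge's maximum theorem applies.

All these rules extend the uniform rule, since an equalizing transfer between twins improves the objective.

\subsection{Adding a Node}

It is convenient to describe an outcome by its flow and its slacks. A \emph{state} $(z,\sigma)$ on a network $(G,u)$ consists of a flow $z\le u$ and a vector of \emph{slacks} $\sigma\in\R_+^V$. Its peaks are $p=x(z)+\sigma$, so $v$ is rationed exactly when $\sigma_v>0$. The state is \emph{chosen} if $\varphi(G,p,u)=z$. Three facts follow from the definitions.
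\begin{itemize}
\item[(F1)] Two chosen states on the same network with the same peaks have the same flow.
\item[(F2)] If $\varphi$ is consistent, the restriction of a chosen state to an induced subgraph, with the slacks unchanged, is chosen. If $\varphi$ is edge consistent, this holds for every subgraph.
\item[(F3)] Let $\varphi$ be consistent and locally uniform. In a chosen state, let $v$ and $v'$ be nodes of the same type with a common neighbor $a$ and with $u_{va}=u_{v'a}$. If $v$ is rationed, then $z_{va}\ge z_{v'a}$.
\end{itemize}
To see (F3), restrict the state to $\{v,v',a\}$. Consistency lets us delete nodes from a chosen state, and the next lemma shows that continuity lets us add them.

\begin{lemma}
\label{l:add}
Let $\varphi$ be continuous and consistent, and let $(z,\sigma)$ be a chosen state on $(G,u)$. Enlarge the network by a new node $v'$, joined to a set $K$ of nodes on the opposite side by edges of admissible capacity, and let $q\ge0$. Then the enlarged network has a chosen state in which $v'$ has peak $q$ and whose restriction to $G$ is $(z,\sigma)$.
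\end{lemma}

\begin{proof}
Let $p=x(z)+\sigma$ and
\[
\Delta=\Big\{t\in\R_+^K:\ t_a\le u_{v'a}\text{ for all }a\in K,\ \ \sum_{a\in K}t_a\le q\Big\}.
\]
For $t\in\Delta$, consider the problem on the enlarged network in which $v'$ has peak $q$, each $a\in K$ has peak $p_a+t_a$, and the other peaks are as in $p$. Let $g(t)$ be the vector of flows that $\varphi$ assigns to the edges at $v'$. Then $g$ maps the nonempty compact convex set $\Delta$ continuously into itself, so it has a fixed point $t$ by Brouwer's theorem.

At this fixed point, deleting $v'$ leaves exactly the problem $(G,p,u)$. By consistency the flow on $G$ is $z$. The peak and the allocation of each $a\in K$ have both risen by $t_a$, so the slacks on $G$ are $\sigma$.
\end{proof}

\section{Model 1: Agents on the Nodes}
\label{s:nodes}

In this section the capacities are public. Each node $v$ is an agent with single-peaked preferences over her allocation: she is strictly better off as it moves toward $p_v$ from either side. Every such preference on $\R_+$ is allowed.

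\subsection{Invariance and Incentives}

The first result does not depend on the network. A \emph{mechanism} for a finite set $N$ of agents is any map $f:\R_+^N\to\R_+^N$ with $f(p)\le p$. It is \emph{group strategyproof} if there are no preferences with peaks $p$, coalition $A$, and report $p'$ agreeing with $p$ outside $A$, such that every $v\in A$ weakly prefers $f_v(p')$ to $f_v(p)$ and some $v\in A$ strictly prefers it. It is \emph{strategyproof} if this holds for coalitions of size one.

Consider profiles $p$ and $p'$ that differ only in coordinate $v$ and satisfy
\begin{equation}
\label{e:inv}
f_v(p)<p_v\qquad\text{and}\qquad f_v(p)\le p'_v .
\end{equation}
Following~\cite{cs13}, we call $f$ \emph{invariant} if (\ref{e:inv}) implies $f_v(p')=f_v(p)$, and \emph{strongly invariant} if it implies $f(p')=f(p)$. A rule has one of these four properties if the mechanism $p\mapsto x(\varphi(G,p,u))$ has it for every $(G,u)$.

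For Pareto optimal flow rules, the next theorem is Lemma 3 and Theorem 2 of~\cite{cs13}, where the second equivalence is proved through the Gallai--Edmonds decomposition. We instead adapt the standard argument that links non-bossiness to group incentives (see, e.g.,~\cite{papai}).

\begin{theorem}
\label{t:si}
A mechanism is strategyproof if and only if it is invariant. It is group strategyproof if and only if it is strongly invariant.
\end{theorem}

\begin{proof}
Let $f$ be strategyproof and assume (\ref{e:inv}). If $f_v(p')<f_v(p)$, an agent with peak $p'_v$ gains by reporting $p_v$. If $f_v(p')>f_v(p)$, then some preference with peak $p_v$ ranks $f_v(p')$ above $f_v(p)$, because $f_v(p)<p_v$. An agent with this preference gains by reporting $p'_v$. So $f$ is invariant. Conversely, let $f$ be invariant. An agent who receives her peak cannot gain. Any other agent receives less if she reports less than her allocation, and the same amount otherwise.

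Let $f$ be group strategyproof and assume (\ref{e:inv}), so that $f_v(p')=f_v(p)$. Suppose $f_a(p')\ne f_a(p)$ for some $a\ne v$. Both amounts are at most $p_a$, so $a$ strictly prefers the larger. The coalition $\{v,a\}$ can then manipulate at whichever of $p$ and $p'$ gives $a$ the smaller amount. So $f$ is strongly invariant.

Finally, let $f$ be strongly invariant, and suppose that every member of $A$ weakly prefers $x'=f(p')$ to $x=f(p)$. For $v\in A$ we have $x'_v\ge x_v$, with equality if $x_v=p_v$. Define $q_v=x'_v$ for $v\in A$, and $q_v=p_v=p'_v$ for $v\notin A$. Move from $p$ to $q$ one coordinate at a time. Each step either changes no peak or satisfies (\ref{e:inv}), so $f(q)=x$. The same is true of the steps from $p'$ to $q$, so $f(q)=x'$. Hence $x'=x$.
\end{proof}

\subsection{From Three Nodes to All Networks}

Strong invariance is a condition on every network. Our main result shows that, for the rules considered here, it is enough to look at individual incentives on three nodes.

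\begin{theorem}
\label{t:main}
Let $\varphi$ be a continuous and consistent rule that treats twins equally. The following are equivalent:
\begin{itemize}
\item[(a)] $\varphi$ is locally uniform;
\item[(b)] $\varphi$ is strongly invariant;
\item[(c)] $\varphi$ is group strategyproof;
\item[(d)] $\varphi$ is strategyproof;
\item[(e)] $\varphi$ is strategyproof on three-node problems.
\end{itemize}
\end{theorem}

The main step is that the slack of a rationed node has no effect on any edge of the network.

\begin{lemma}
\label{l:slack}
Let $\varphi$ be continuous, consistent and locally uniform. If $v$ is rationed in a chosen state, then the state remains chosen when $\sigma_v$ is replaced by any $s\ge0$.
\end{lemma}

\begin{proof}
Let $K$ be the set of neighbors of $v$, and let $v'$ be an agent of the same type who is not in the network. Join $v'$ to each $a\in K$ with capacity $u_{va}$, and give her the peak $x_v(z)+s$. Lemma~\ref{l:add} extends the given state to a chosen state on this network. Write $t_a$ for its flow on $v'a$.

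Node $v$ is still rationed, so (F3) gives $t_a\le z_{va}$ for all $a\in K$. If one of these inequalities were strict, then $v'$ would receive less than $x_v(z)$ and would be rationed. But then (F3) would give $t_a\ge z_{va}$ for all $a\in K$, a contradiction. Hence $t_a=z_{va}$ for all $a$, and $v'$ has slack $s$. Now delete $v$. By (F2) we obtain a chosen state, which is the original one with $v'$ in place of $v$ and with slack $s$ at that node.

Apply this substitution twice. First replace $v$ by $v'$ with slack $1$. Then $v'$ is rationed and $v$ is outside the network, so we may replace $v'$ by $v$ with slack $s$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:main}.}
Lemma~\ref{l:slack} shows that (a) implies (b), and Theorem~\ref{t:si} shows that (b) implies (c). Clearly (c) implies (d), and (d) implies (e).

Assume (e), and suppose that (a) fails. Then some three-node problem with twin leaves $v,v'$ has $z_{va}<p_v$ and $z_{va}<z_{v'a}\le p_{v'}$. Change the peak of $v$ to $p_{v'}$. By Theorem~\ref{t:si} the rule is invariant on this network, so $v$ still receives $z_{va}$. Deleting $v$ therefore leaves the same problem as before the change, and by consistency $v'$ still receives $z_{v'a}$. The twins now have equal peaks and unequal allocations, a contradiction.
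\qed

\begin{coro}
\label{c:ext}
Every continuous and consistent extension of the uniform rule is group strategyproof.
\end{coro}

\begin{proof}
Such a rule is locally uniform and hence treats twins equally, so Theorem~\ref{t:main} applies.
\end{proof}

The corollary covers the edge-fair rule and all convex-cost rules. For these examples strong invariance could also be read off from the objective function. The corollary shows that the way in which the extension is constructed does not matter.

\medskip
\noindent{\bf Remark.}
The rules of Moulin and Sethuraman~\cite{ms} are defined on problems in which one side, say the demanders, can be fully served, and they always serve that side fully. Our argument works inside this domain. Deleting a node does not leave it. When Lemma~\ref{l:add} adds a supplier, every problem in its proof lies in the domain, as the flow $(z,t)$ shows. So Lemma~\ref{l:slack} holds for suppliers. Each intermediate profile in the last paragraph of the proof of Theorem~\ref{t:si} admits one of the two flows being compared, and so lies in the domain as well. Thus every continuous and consistent extension of the uniform rule on this domain is immune to coalitions of suppliers, for all reports that keep the problem in the domain.

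\subsection{Hiding Links}

As in~\cite{bims,cs11}, we now let an agent hide any of her links, which removes those edges from the graph. Throughout this subsection, \emph{$\varphi$ is continuous, consistent and locally uniform}. We first show that any node can be copied, even a satiated one.

\begin{lemma}
\label{l:cross}
In a chosen state, let $v$ and $v'$ be nodes of the same type with common neighbors $a$ and $b$, where $u_{va}=u_{v'a}$ and $u_{vb}=u_{v'b}$. Then we cannot have both $z_{va}<z_{v'a}$ and $z_{v'b}<z_{vb}$.
\end{lemma}

\begin{proof}
Suppose both inequalities hold. Restrict the state to $\{v,v',a,b\}$ and use Lemma~\ref{l:slack} to make all four slacks zero. Now $p_v+p_{v'}=p_a+p_b$. Raise $p_v$ slightly. By continuity both strict inequalities persist. Since $v$ and $v'$ together receive at most $p_a+p_b$, one of them is now rationed. This contradicts (F3), at $a$ if $v$ is rationed and at $b$ if $v'$ is.
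\end{proof}

\begin{lemma}
\label{l:copy}
Let $v$ be a node in a chosen state $(z,\sigma)$, and let $K$ be a subset of its neighbors. Add a new node $v'$ of the same type with slack $\sigma_v$, and join it to each $a\in K$ by an edge with capacity $u_{va}$ and flow $z_{va}$. Keep all other flows and slacks. The resulting state is chosen.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:add} with $q=\sigma_v+\sum_{a\in K}z_{va}$, and let $t_a$ be the flow on $v'a$. It suffices to show that $t_a=z_{va}$ for all $a\in K$. By Lemma~\ref{l:cross}, either $t_a\le z_{va}$ for all $a\in K$, or $t_a\ge z_{va}$ for all $a\in K$.

In the first case, a strict inequality makes $v'$ rationed and so contradicts (F3). In the second case, a strict inequality gives $\sum_{a\in K}z_{va}<\sum_{a\in K}t_a\le q$. Then $\sigma_v>0$, which again contradicts (F3).
\end{proof}

\begin{prop}
\label{p:edge}
A continuous, consistent and locally uniform rule is symmetric and edge consistent.
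\end{prop}

\begin{proof}
Copying $v$ with all its edges and then deleting $v$ renames $v$ as $v'$. Every type-preserving renaming is a sequence of such steps, passing through unused names if necessary. This proves symmetry. To delete an edge $va$ from a chosen state, copy $v$ with all its edges except $va$, delete $v$, and rename the copy as $v$. Isolated nodes can be deleted by consistency.
\end{proof}

Next we compare two chosen states $(z,\sigma)$ and $(z',\sigma')$ on the same path with the same capacities. Let the nodes be $v_0,\dots,v_m$, where $m\ge1$, and write $z_j$ for the flow on $v_{j-1}v_j$. We say that the two states are in \emph{conflict} if
\begin{itemize}
\item[(i)] the differences $\delta_j=z'_j-z_j$ are nonzero and alternate in sign, and
\item[(ii)] each end of the path is rationed in the state that puts the smaller flow on its edge.
\end{itemize}
The next lemma is an analog for paths of Young's lemma on resource monotonicity~\cite{young}.

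\begin{lemma}
\label{l:path}
No two chosen states on a path are in conflict.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $m$ be the smallest number of edges of a path that carries a conflict.

\emph{Step 1: in every conflict on $m$ edges, the interior nodes are satiated in both states.} Suppose that an interior node $v_j$ is rationed in one of the states. By (i), this state has the smaller flow on one of the two edges at $v_j$. Take the subpath that starts at $v_j$ with this edge and continues to the end of the path. By (F2), the restrictions of the two states to it form a shorter conflict, a contradiction.

\emph{Step 2: in no conflict on $m$ edges is $\delta$ a real multiple of a rational vector.} Otherwise the ratios $\delta_j/\delta_{j+1}$ are negative rationals. We can then find positive integers $N_0,\dots,N_m$ with
\begin{equation}
\label{e:weights}
N_{j-1}\delta_j+N_{j+1}\delta_{j+1}=0\qquad(1\le j\le m-1),
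\end{equation}
by starting from $N_0=N_1=1$, solving recursively, and clearing denominators. Apply Lemma~\ref{l:copy} repeatedly to both states, using the same new agents. This replaces each $v_j$ by $N_j$ copies and joins every copy of $v_{j-1}$ to every copy of $v_j$. We obtain two chosen states on the same network.

By Step 1, a copy of an interior node $v_j$ has peak $N_{j-1}z_j+N_{j+1}z_{j+1}$ in the first state and peak $N_{j-1}z'_j+N_{j+1}z'_{j+1}$ in the second. These are equal by (\ref{e:weights}). By (ii), a copy of an end node is rationed in the state in which its allocation is smaller. Lemma~\ref{l:slack} lets us change its peak in that state to its peak in the other state. After these changes the two states have the same peaks and different flows, which contradicts (F1).

\emph{Step 3: the general case.} By Step 2 we have $m\ge2$. Starting from any conflict on $m$ edges, we construct one of the kind excluded in Step 2.

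Let $\chi_j\in\{1,-1\}$ be the sign of $\delta_j$. Write $w\prec w'$ if $\chi_j(w'_j-w_j)>0$ for all $j$, so that $z\prec z'$. An end node whose edge $j$ has $\chi_j=-1$ is rationed in the second state. By Lemma~\ref{l:slack} we may assume that its peak in that state is $z_j$, which exceeds $z'_j$.

For $w\in\R_+^m$, let $y(w)$ be the flow that $\varphi$ picks on the path when each interior node $v_j$ has peak $w_j+w_{j+1}$ and the two ends have their peaks from the second state. The map $y$ is continuous. For small $\varepsilon>0$, the vector $w^0=z'-\varepsilon\chi$ is strictly positive and satisfies $z\prec w^0\prec z'$. By Step 1 and the alternation of $\chi$, it defines the same peaks as the second state, so $y(w^0)=z'$. Hence the open set
\[
\{w\in\R^m:\ w_j>0\text{ for all }j,\ \ z\prec w\prec y(w)\}
\]
is nonempty. Choose a point $w^1$ in it such that $w^1-z$ is rational.

Let $w(\tau)=z+\tau(w^1-z)$. Since some $\chi_j$ equals $-1$, there is a largest $\bar\tau>1$ with $w(\bar\tau)\ge0$, and $w_j(\bar\tau)=0$ for some $j$ with $\chi_j=-1$. Thus the open condition $w(\tau)\prec y(w(\tau))$ holds at $\tau=1$ and fails at $\bar\tau$. Let $\tau^*$ be the first point of $[1,\bar\tau]$ at which it fails, and put $w^*=w(\tau^*)$ and $y^*=y(w^*)$. By continuity,
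\begin{equation}
\label{e:touch}
\chi_j(y^*_j-w^*_j)\ge0\quad\text{for all $j$, with equality for some $j$.}
\end{equation}

In particular $z\prec y^*$. We claim that $(z,\sigma)$ is in conflict with the chosen state whose flow is $y^*$. Only (ii) needs checking. An end node whose edge has $\chi_j=1$ is rationed in $(z,\sigma)$ by assumption. An end node whose edge has $\chi_j=-1$ has peak $z_j>y^*_j$ in the new state, and so is rationed there. This proves the claim.

Step 1 now gives $y^*_j+y^*_{j+1}=w^*_j+w^*_{j+1}$ for $1\le j\le m-1$. So $y^*-w^*$ is a multiple of $\chi$, and by (\ref{e:touch}) it is zero. Therefore $y^*-z=\tau^*(w^1-z)$, which contradicts Step 2.
\end{proof}

\begin{theorem}
\label{t:links}
Let $\varphi$ be continuous, consistent and locally uniform, and let $z=\varphi(G,p,u)$ be the truthful outcome. Suppose that a coalition $A$ of suppliers and demanders misreports its peaks and hides a set $H$ of edges, where every edge of $H$ has an end in $A$ that is rationed at $z$. If no member of $A$ is worse off, then every agent receives the same allocation as at $z$.
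\end{theorem}

\begin{proof}
Let $z'=\varphi(G-H,p',u)$ be the new flow, extended by zero on $H$. Write $x=x(z)$ and $x'=x(z')$, and suppose $x'\ne x$. Define
\[
L=\{v:x'_v<x_v\},\qquad M=\{v:x'_v>x_v\}\cup\{v\in A:x_v<p_v\}.
\]
The nodes of $L$ are worse off, so they lie outside $A$ and report truthfully. Hence they are rationed in the new problem, and $L\cap M=\emptyset$. Every node of $M$ is rationed at $z$. Outside $A$ this follows from $x_v<x'_v\le p_v$. Inside $A$ it holds because a satiated member would be hurt by any change in her allocation.

Direct an edge $e$ from its supplier to its demander if $z'_e>z_e$, and the other way if $z'_e<z_e$. Discard the remaining edges. Call a node an \emph{origin} if it is a supplier in $M$ or a demander in $L$, and a \emph{terminal} if it is a demander in $M$ or a supplier in $L$. No node is both.

With weight $|z'_e-z_e|$ on edge $e$, the net outflow is $x'_v-x_v$ at a supplier and $x_v-x'_v$ at a demander. Since $x'\ne x$, flow decomposition gives a directed path from a node with positive net outflow to a node with negative net outflow. The former is an origin and the latter is a terminal. Let $Q$ be a shortest directed path from an origin to a terminal. It has at least one edge, its only origin is its first node, and its only terminal is its last node.

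The path $Q$ contains no edge of $H$. Such an edge would be directed from its demander to its supplier, and one of these two nodes is in $M$. If it is the demander, then $Q$ has a terminal before its last node. If it is the supplier, then $Q$ has an origin after its first node.

So $Q$ is a subgraph of both $G$ and $G-H$. By Proposition~\ref{p:edge} and (F2), both outcomes restrict to chosen states on $Q$. The differences $z'_e-z_e$ alternate in sign along $Q$. At an end of $Q$ that lies in $M$ the flow $z$ is the smaller, and that end is rationed at $z$. At an end that lies in $L$ the flow $z'$ is the smaller, and that end is rationed at $z'$. The two states are therefore in conflict, contrary to Lemma~\ref{l:path}.
\end{proof}

\begin{coro}
\label{c:links}
Under a continuous, consistent and locally uniform rule, no coalition can make all of its members strictly better off by misreporting their peaks and hiding some of their links. In particular, no single agent can gain in this way.
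\end{coro}

\begin{proof}
Every member of such a coalition would be rationed at the truthful outcome, so Theorem~\ref{t:links} applies.
\end{proof}

The restriction on $H$ in Theorem~\ref{t:links} cannot be removed. Take any max-flow extension of the uniform rule, and a three-node problem with twin leaves, infinite capacities and all peaks equal to $1$. Each leaf receives $1/2$. If the center hides one link, she remains satiated and the other leaf receives $1$.

\subsection{The Role of the Axioms}

Two examples show that neither consistency nor equal treatment of twins can be dropped from Theorem~\ref{t:main}, even for max-flow rules. Both have infinite capacities and one type on each side.

\paragraph{Without consistency.}
The following is a continuous and symmetric variant of an example in~\cite{cs13}. In each connected component, pick the max-flow that minimizes $\sum_e(z_e^2+\theta z_e^3)$, where $\theta$ is the sum of the peaks outside that component. No agent affects the value of $\theta$ in her own component, so Corollary~\ref{c:ext}, applied for fixed $\theta$, shows that the rule is strategyproof.

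Consider a path on five nodes, with suppliers at the ends and peaks $10,8,2,6,10$. Both demanders are satiated. So is the middle supplier, by (F3) for fixed $\theta$. The flows are therefore $(8-t,\,t,\,2-t,\,4+t)$, and minimizing gives $t=(3+39\theta)/(2+21\theta)$, which is strictly increasing in $\theta$. A rationed agent in another component can thus help the last supplier, at no cost to herself, by overstating her peak. So (d) holds and (c) fails.

\paragraph{Without equal treatment of twins.}
Number the agents on each side $1,2,\dots$. Among the max-flows that minimize $\sum ij\,z_{ij}$, where $i$ is the supplier and $j$ the demander, pick the one that minimizes $\sum_ez_e^2+\sum_v(p_v-x_v(z))^2$. This rule is continuous and edge consistent for the same reasons as the convex-cost rules. In a three-node problem it serves the leaf with the smaller number first, so it is strategyproof there.

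Consider the path formed by supplier 3, demander 1, supplier 1, demander 2 and supplier 2, with all peaks equal to $2$. The max-flows of least linear cost are $(2-t,\,t,\,2-t,\,t)$ for $0\le t\le2$, and the rule picks $t=1$. If supplier 3 reports $4$, the rule picks $t=2/3$, and her allocation rises from $1$ to $4/3$. So (e) holds and (d) fails.

\medskip

We do not know whether continuity can be dropped from Theorem~\ref{t:main}. We also do not know whether (d) implies (c) for continuous and consistent rules that do not treat twins equally.

\section{Model 2: Agents on the Nodes and the Edges}
\label{s:edges}

Chandramouli and Sethuraman~\cite{cs13} also consider a model with passive nodes, in which each edge $e$ is an agent with single-peaked preferences over $z_e$ and peak $u_e$. We let the nodes and the edges be strategic at the same time. Take $U=[0,\infty)$. For each graph $G$, a rule defines a mechanism for the agents $V\cup E$, which maps the peaks $(p,u)$ to the allocations $(x(z),z)$. Theorem~\ref{t:si} applies to this mechanism. Continuity is still required only in $p$.

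Since capacities can now be misreported, the three-node test must compare edges of different capacities. A rule is \emph{strongly locally uniform} if, in every three-node problem whose leaves $v,v'$ have the same type,
\[
z_{va}<z_{v'a}\quad\Longrightarrow\quad z_{va}=\min\{p_v,u_{va}\}.
\]
For twin leaves this is exactly local uniformity.

\begin{theorem}
\label{t:edges}
Let $\varphi$ be a continuous and consistent rule that treats twins equally. The following are equivalent:
\begin{itemize}
\item[(a)] $\varphi$ is strongly locally uniform;
\item[(b)] $\varphi$ is group strategyproof for all coalitions of nodes and edges;
\item[(c)] $\varphi$ is strategyproof for nodes and for edges on three-node problems.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Assume (c), and suppose that $z_{va}<\min\{z_{v'a},p_v,u_{va}\}$ in a three-node problem whose leaves have the same type. Change $p_v$ to $p_{v'}$, and then change $u_{va}$ to $u_{v'a}$. Both new values exceed $z_{va}$, so by invariance the flow on $va$ stays the same. By consistency so does the flow on $v'a$. This contradicts equal treatment of twins, and so (c) implies (a).

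Assume (a). By Theorem~\ref{t:si}, it is enough to prove strong invariance for the agents $V\cup E$. For a rationed node this is Lemma~\ref{l:slack}, which keeps the whole flow fixed. Now take a chosen state, an edge $vb$ with $z_{vb}<u_{vb}$, and a new capacity $c\ge z_{vb}$. Use Lemma~\ref{l:add} to add a node $v'$ with the same type, peak, neighbors and capacities as $v$, except that $u_{v'b}=c$. We continue to write $z$ for the extended flow.

Say that $v$ \emph{envies} $v'$ at a neighbor $a$ if $z_{va}<\min\{z_{v'a},u_{va}\}$, and define the envy of $v'$ in the same way. By (a) and (F2), neither node can be both rationed and envious in a chosen state. Nor can each envy the other, by the proof of Lemma~\ref{l:cross}: restrict the state to the four nodes involved, make the slacks zero, and raise $p_v$ slightly. Both envies persist, and one of the two nodes becomes rationed.

If $z_{va}<z_{v'a}$, then $v$ envies $v'$ at $a$. Indeed, $z_{va}<u_{va}$ holds by assumption when $a=b$, and it follows from $z_{v'a}\le u_{v'a}=u_{va}$ otherwise. If $z_{v'a}<z_{va}$, then $v'$ envies $v$ at $a$, because $z_{va}\le u_{v'a}$ for every $a$. Hence one of the vectors $(z_{va})_a$ and $(z_{v'a})_a$ is at least the other in every coordinate. If they differed, the node with the smaller vector would be envious, and it would be rationed because the two peaks are equal. So the vectors coincide.

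Delete $v$ and rename $v'$ as $v$, using Proposition~\ref{p:edge}. This shows that the original state is still chosen when $u_{vb}$ is replaced by $c$, which is strong invariance for the edge $vb$.
\end{proof}

\begin{coro}
The edge-fair rule and all convex-cost rules are group strategyproof for all coalitions of suppliers, demanders and edges.
\end{coro}

\begin{proof}
Suppose that $z_{va}<\min\{z_{v'a},p_v,u_{va}\}$ in a three-node problem whose leaves have the same type. Moving a little flow from $v'a$ to $va$ is feasible, keeps the total, and improves the objective of each of these rules. So they are strongly locally uniform.
\end{proof}

\noindent{\bf Remark.}
Theorem 3 of~\cite{cs13} is stated for every edge-consistent rule, although its proof uses the edge-fair rule. An additional hypothesis is in fact needed. Consider the rule that picks the max-flow minimizing $\sum_{e:\,u_e>0}z_e^2/u_e$. It is continuous, edge consistent and locally uniform, so no coalition of nodes can manipulate it by misreporting peaks. In a three-node problem with all peaks and capacities equal to $1$, each edge carries $1/2$. An edge that reports a capacity of $3$ carries $3/4$ instead, which its agent prefers.

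\end{document}
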